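# A short proof of quadratic termination for limited memory Broyden class updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buhmann and Siegel proved that their generalized conjugate gradient algorithm, with the BFGS update and exact line searches, minimizes a strictly convex quadratic function in at most $L$ iterations, where $L$ is the number of distinct eigenvalues of the Hessian. We give a short proof that computes no entries of the updated matrices and assumes nothing from the theory of conjugate gradients. The idea is that the correction made by the update lies in a plane which the algorithm keeps in storage. The same proof applies to every Broyden class update that preserves positive definiteness. As in the original theorem, arithmetic is exact, at least two vectors are stored, and the tolerance for accepting a gradient is less than one.

**Keywords** Nonlinear optimization · Broyden class · Limited memory · Quadratic termination · Krylov subspace

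## 1 Introduction

We consider the minimization of a smooth function $f$ of $n$ variables by a line search method. The iterates are $x^k$, their gradients are $g^k$, the search directions are $d^k$, and

$$\delta^k:=x^{k+1}-x^k=\alpha^kd^k,\qquad \gamma^k:=g^{k+1}-g^k. \tag{1.1}$$

A quasi-Newton method obtains $d^k$ from a symmetric approximation $H$ to the inverse Hessian. Given vectors with $\delta^T\gamma>0$, the Broyden class update of $H$ with parameter $\psi$ is

$$H^+:=\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}-\psi\,(\gamma^TH\gamma)\,ww^T,\qquad w:=\frac{H\gamma}{\gamma^TH\gamma}-\frac{\delta}{\delta^T\gamma}. \tag{1.2}$$

The choice $\psi=0$ is the BFGS update, which always preserves positive definiteness. Besides symmetry and definiteness, our proof needs only two properties of this formula:

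$$H^+\gamma=\delta,\qquad \operatorname{range}(H^+-H)\subset\operatorname{span}\{\delta,H\gamma\}. \tag{1.3}$$

The first follows from $w^T\gamma=0$, and the second from multiplying out (1.2).

On strictly convex quadratics with exact line searches, the full memory methods are closely tied to the conjugate gradient method of Hestenes and Stiefel [7]; see Broyden [2], Nazareth [10], and Forsgren and Odland [5]. For limited memory methods built from stored pairs $(\delta^j,\gamma^j)$, such as Nocedal's [11], Kolda, O'Leary and Nazareth [8] showed that BFGS is the only member of the Broyden class that retains quadratic termination.

Buhmann and Siegel [3], following Siegel's report [12], save storage in another way. They maintain $H$ on a subspace of dimension at most $m$, and their Theorem 1 establishes termination for $\psi=0$. Its proof identifies a product of Givens rotations as a permutation, computes the triangular factor and the first column of the updated matrix, and recovers the conjugate gradient formula. The orthogonality of the gradients and the bound $L$ are then quoted from conjugate gradient theory. Gill and Leonard [6] obtain termination for a related reduced-Hessian BFGS method; see also Leonard [9]. As we recall it, their argument also identifies the reduced factors explicitly. We have not been able to compare our proof with the texts of [6, 9, 12].

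The ingredients of our proof are familiar. The identity $H\gamma^k=g^{k+1}+d^k$ appears in the full memory analysis of Bourhis et al. [1, (3.10)], who follow [10]. It is classical that the quasi-Newton equation makes consecutive directions conjugate when line searches are exact (see, e.g., [4, Sect. 2]). Our final induction is a form of the usual Krylov subspace argument for conjugate gradients. The simplification comes from using (1.3) to show that the deletion of old information does not affect the next direction, without calculating that direction.

Section 2 states the algorithm, Sect. 3 contains the proof, and Sect. 4 records some consequences.

## 2 The limited memory algorithm

Let an integer $m\ge2$ and a tolerance $0\le C<1$ be given. The algorithm maintains an $n\times\ell$ matrix $\Delta=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular, and a symmetric positive definite $\ell\times\ell$ matrix $\hat H$. To *retriangularize* means to choose an orthogonal $Y$ such that $YR$ is upper triangular, and to replace $Q,R,\hat H$ by $QY^T,\ YR,\ Y\hat HY^T$.

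**Algorithm 1** (Algorithm 7 of [3])

**Step 0** Given $x^0$, stop if $g^0=0$. Otherwise set $k:=0$, $\Delta:=g^0$, $Q:=g^0/\|g^0\|$, $R:=\|g^0\|$ and $\hat H:=1$, and call $g^0$ *accepted*.

**Step 1** Stop if $g^k=0$. Otherwise set $d^k:=-Q\hat HQ^Tg^k$.

**Step 2** Find $\alpha^k$ by a line search and form the vectors (1.1).

**Step 2a** If $g^k$ was accepted, replace the first columns of $\Delta$ and $R$ by $\delta^k$ and $Q^T\delta^k$, and retriangularize.

**Step 3a** Set $y:=g^{k+1}-QQ^Tg^k$ and $\eta:=g^{k+1}-QQ^Tg^{k+1}$. If $\|\eta\|>C\|g^{k+1}\|$, call $g^{k+1}$ *accepted*, replace $\Delta,Q,R,\hat H$ by

$$(g^{k+1}\mid\Delta),\qquad \Big(Q\ \Big|\ \frac{\eta}{\|\eta\|}\Big),\qquad \begin{pmatrix}Q^Tg^{k+1}&R\\ \|\eta\|&0\end{pmatrix},\qquad \begin{pmatrix}\hat H&0\\0&1\end{pmatrix},$$

and retriangularize.

**Step 3b** Update $\hat H$ by (1.2), using the vectors $Q^T\delta^k$ and $Q^Ty$ and a parameter $\psi^k$ that keeps $\hat H$ positive definite.

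**Step 4** If $\Delta$ has $m+1$ columns, delete the last column of $\Delta$ and of $Q$, and the last row and column of $R$ and of $\hat H$. In either case increase $k$ by one and return to Step 1.

In [3] the matrix $Q$ is not stored but is applied as $\Delta R^{-1}$, so we shall also check that $R$ remains nonsingular. The work vectors there are $t_1^k=Q^Tg^k$, $t_2^k=Q^Tg^{k+1}$ and $t_3^k=\hat Ht_1^k$, the two retriangularizations are called $Y^k$ and $X^k$, and the vectors of Step 3b are called $\hat\delta^k$ and $\hat\gamma^k$. Step 2a is immaterial for $k=0$, because $\delta^0$ is parallel to $g^0$. The condition $C<1$ is implicit in [3], since otherwise no gradient after $g^0$ could be accepted.

We put

$$V:=\operatorname{range}Q,\qquad H:=Q\hat HQ^T,$$

and write $V^k,H^k$ for their values in Step 1 of iteration $k$. Thus $H$ is positive definite on $V$ and zero on $V^\perp$, and $d^k=-H^kg^k\in V^k$. The following facts can be read off from the algorithm.

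- **(a)** Retriangularizing changes neither $V$ nor $H$, and nor does Step 2a. Accepting $g^{k+1}$ adjoins it to $V$ and adds $\eta\eta^T/\|\eta\|^2$ to $H$.
- **(b)** An accepted gradient $g^k$ is the first column of $\Delta$ in Step 1. Hence it lies in $V^k$, and $(g^k)^Td^k<0$.
- **(c)** If $g^k$ and $g^{k+1}$ are accepted, then $y=\gamma^k$, and $\delta^k,\gamma^k$ lie in the enlarged space $V$. Multiplying the update of $\hat H$ by $Q$ on the left and $Q^T$ on the right shows that Step 3b applies (1.2) to $H$ with $\delta^k$ and $\gamma^k$.
- **(d)** Step 4 replaces $H$ by $PHP$, where $P$ is the orthogonal projector onto $V^{k+1}$. This space contains the retained columns of $\Delta$, because $R$ is upper triangular.

## 3 Quadratic termination

We first examine a single iteration.

**Lemma 1** *Suppose that $g^k$ was accepted and that $g^{k+1}$ is nonzero and orthogonal to $V^k$. Then $g^{k+1}$ is accepted, and*

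$$d^{k+1}\in\operatorname{span}\{g^{k+1},\delta^k\},\qquad (\gamma^k)^Td^{k+1}=0. \tag{3.1}$$

*Proof* Write $g,\delta,\gamma$ for $g^{k+1},\delta^k,\gamma^k$, and let $\Pi:=\operatorname{span}\{g,\delta\}$. Since $\eta=g$ and $C<1$, the gradient $g$ is accepted. By (a) and (c), Step 3b updates $\tilde H:=H^k+gg^T/\|g\|^2$ to a matrix $H^+$. As $g$ is orthogonal to $V^k$, which contains $g^k$, we have

$$\tilde Hg=g\in\Pi,\qquad \tilde H\gamma=\tilde Hg-\tilde Hg^k=g+d^k\in\Pi .$$

Therefore $H^+g\in\Pi$ by (1.3). The vectors $g$ and $\delta$ are the first two columns of $\Delta$ and $m\ge2$, so $\Pi\subset V^{k+1}$. Now (d) gives

$$d^{k+1}=-PH^+Pg=-H^+g\in\Pi .$$

Finally, $\gamma^Td^{k+1}=-(H^+\gamma)^Tg=-\delta^Tg=0$, because $\delta\in V^k$. □

The case $\psi^k=0$ of the next result is Theorem 1 of [3].

**Theorem 1** *Let $f$ be a strictly convex quadratic function whose Hessian $A$ has $L$ distinct eigenvalues. Apply Algorithm 1 in exact arithmetic with exact line searches, with any $x^0$, $m\ge2$ and $0\le C<1$, and with any parameters $\psi^k$ that keep $\hat H$ positive definite. Then $R$ remains nonsingular, and the minimizer of $f$ is reached in at most $L$ iterations.*

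*Proof* Let $\mathcal K_k:=\operatorname{span}\{A^ig^0:0\le i<k\}$, with $\mathcal K_0=\{0\}$. Since $\delta^k\in V^k\subset\operatorname{span}\{g^0,\dots,g^k\}$ and $g^{k+1}=g^k+A\delta^k$, both $g^k$ and $V^k$ lie in $\mathcal K_{k+1}$. We claim that every gradient generated satisfies

$$g^k\perp\mathcal K_k. \tag{3.2}$$

This gives the bound. Indeed, $A$ is annihilated by a monic polynomial of degree $L$, so $\mathcal K_{L+1}=\mathcal K_L$. If the algorithm has not stopped earlier, then $g^L$ lies in $\mathcal K_L$ and is orthogonal to it, so $g^L=0$.

The claim is trivial for $k=0$. Assume it for all indices up to $k$, and let $g^k\ne0$. For $j<k$ we have $g^{j+1}\perp\mathcal K_{j+1}\supset V^j$, so Lemma 1 applies in turn to iterations $0,\dots,k-1$. In particular, $g^0,\dots,g^k$ are accepted. By (b), $(g^j)^T\delta^j<0$ for $j\le k$, so $\delta^j\notin\mathcal K_j$. As $\dim\mathcal K_{j+1}\le\dim\mathcal K_j+1$, it follows that

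$$\mathcal K_{j+1}=\mathcal K_j\oplus\operatorname{span}\{\delta^j\},\qquad 0\le j\le k. \tag{3.3}$$

The line search gives $g^{k+1}\perp\delta^k$, so it remains to show $g^{k+1}\perp\mathcal K_k$ when $k\ge1$. For $v\in\mathcal K_k$,

$$v^Tg^{k+1}=v^T(g^k+A\delta^k)=(Av)^T\delta^k .$$

By (3.3), it suffices to show that this vanishes in two cases.

- If $v=\delta^{k-1}$, then $Av=\gamma^{k-1}$, which is orthogonal to $\delta^k$ by Lemma 1.
- If $v\in\mathcal K_{k-1}$, then $Av\perp g^k$ because $Av\in\mathcal K_k$, and $Av\perp\delta^{k-1}$ because $v^TA\delta^{k-1}=v^T(g^k-g^{k-1})=0$. By Lemma 1, $\delta^k$ is a combination of $g^k$ and $\delta^{k-1}$, so $Av\perp\delta^k$.

This proves (3.2). Lastly, after Step 2a the columns of $\Delta$ are steps $\delta^j$ with distinct indices, which are independent by (3.3). So $R$ is then nonsingular, and Steps 3a and 4 keep it so. □

## 4 Conclusions/observations

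The following observations hold under the assumptions of Theorem 1.

- **Conjugate gradients.** Since $x^k-x^0\in\mathcal K_k$, relation (3.2) says that $x^k$ minimizes $f$ on $x^0+\mathcal K_k$. The iterates are therefore independent of $m$, $C$ and the $\psi^k$. If $\psi^k=0$ and $g^{k+1}\neq0$, substituting $\tilde Hg=g$ and $\delta^Tg=0$ into (1.2) gives
$$d^{k+1}=-g^{k+1}+\frac{(g^{k+1})^TAd^k}{(d^k)^TAd^k}\,d^k,$$
which is formula (4.23) of [3].

- **Scaling and restarts.** The entries $1$ assigned to $\hat H$ in Steps 0 and 3a may be replaced by any positive numbers. In Lemma 1 this only turns $\tilde Hg=g$ into $\tilde Hg=\tau g$ for some $\tau>0$, and $\tilde Hg$ and $\tilde H\gamma$ still lie in $\Pi$. So the theorem covers the scaled Algorithm 9 of [3]. Every nonzero gradient is accepted, so the restart in Algorithm 8 of [3] never occurs before the minimizer is found.

- **Other Broyden class updates.** Termination for $\psi^k\ne0$ does not conflict with [8]. The methods considered there rebuild the matrix from recent pairs $(\delta^j,\gamma^j)$. Algorithm 1 instead updates a matrix that still maps $g^k$ to $-d^k$, and this is what places $\tilde H\gamma$ in the plane $\Pi$.
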